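\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Optimal Winning Probabilities of $(n,k)$ Cloning Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $(n,k)$ cloning game, a uniformly random $k$-bit string is encoded, with perfect correctness, in a single $n$-qubit state. The state is split between two players, who then learn the key and must both recover the string without communicating. We prove that the smallest winning probability that any encoding can enforce against unbounded players is $2^{-k}+\Theta(\sqrt{k2^{-n-k}}+k2^{-n})$ for all $1\le k\le n$, and we determine the leading constant of the second term as $k\to\infty$. For $k=n$ the optimum is $(n\ln 2+O(\log n))2^{-n}$, whereas bounds based on pairwise overlaps cannot go below $2^{-n/2}$. As $k\to\infty$, a Haar-random basis is an asymptotically optimal encoding, and measuring the state and copying the outcome is an asymptotically optimal attack on it. We also analyze two efficient encodings. Coset states with $O(k)$-wise independent phases have winning probability $O(k2^{-k})$, and complex phases attain the asymptotic optimum at $k=n$. Syndromes of a random stabilizer code have winning probability at most $2^{-k}+12\cdot2^{-n/3}$ for every $k$.
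\end{abstract}

\section{Introduction}
A classical string written into a quantum state in a secret basis can be read by anyone who holds the state and later learns the basis. It is much harder for two parties to read it if they must divide the state before the basis is announced. Monogamy-of-entanglement games \cite{TFKW} and cloning games \cite{BL,AKL} quantify this difficulty, and their winning probabilities set the security level of unclonable cryptographic schemes.

Coset states are a standard encoding for such games \cite{CLLZ,CV}. Schleppy and Soljanin \cite{SS} introduced the $(n,k)$ Coset Monogamy Game, in which Bob must find the $(n-k)$-bit label of a coset state and Charlie must find its $k$-bit label. They bounded the winning probability by $O(2^{-\min\{k,n-k\}/2})$ and computed it exactly for unentangled strategies. The prefactor at $k=n/2$ was later improved in \cite{BT}. They end by noting, after \cite{PRV}, that their game cannot hold the players to the trivial level $O(2^{-n})$. Indeed, giving the whole state to one player already wins with probability at least $2^{-n/2}$. This leads to the question that we study. If $k$ bits are stored in $n$ qubits and both players must recover all $k$ of them, how close to $2^{-k}$ can the winning probability be forced, and does entanglement still help the players there?

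The order of the answer was known for one bit. Following \cite{BBC1}, Ananth, Ragavan and Sahai \cite{ARS} obtained $\frac12+O(2^{-n/2})$, which matches the lower bound of \cite{BCR}. For $k\ge2$, Bhattacharyya, Broadbent and Culf \cite[Corollary 3]{BBC2} deduced the bound $2\cdot2^{-k}+2^{-(n-k+1)/2}$. It loses a factor of two for short messages and gives no decay at $k=n$. For $k=n$, Poremba, Ragavan and Vaikuntanathan \cite{PRV} asked for optimal cloning games and showed that the overlap method of \cite{TFKW}, which also underlies \cite{CV,SS}, cannot give a bound below $2^{-n/2}$. They proved $O(2^{-n})$ for players limited to one oracle query. Against unrestricted players, Majenz, Schaffner and Tahmasbi \cite{MST} showed that every perfectly correct encoding admits an attack with success probability $\Omega(k2^{-n})$. They also conjectured that an evenly divided Haar-random basis is the best encoding.

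In the present work, we determine the optimum in the whole range $1\le k\le n$. Let $p^*_{k,n}$ be the infimum of the winning probability over all perfectly correct encodings, for a uniform message and one copy of the state. Let $\delta(y)\ge0$ be the solution of $\delta-\ln(1+\delta)=y$. We prove that
\begin{equation}\label{eq:main}
p^*_{k,n}=2^{-k}\Bigl(1+c_{k,n}\,\delta\bigl(2^{k-n}k\ln2\bigr)\Bigr),\qquad c_{k,n}=1+O\Bigl(\frac{\log 2k}{k}\Bigr),
\end{equation}
where $c_{k,n}$ also lies between two positive absolute constants. In particular:
\begin{itemize}
\item $p^*_{n,n}=(n\ln2+O(\log n))2^{-n}$.
\item If $k=\lfloor nR\rfloor$ with $0<R<1$ fixed, then $p^*_{k,n}-2^{-k}\sim\sqrt{2k\ln2}\;2^{-(n+k)/2}$.
\item $2^kp^*_{k,n}\to1$ if and only if $n-k-\log_2k\to\infty$. Thus slightly more than $\log_2 k$ extra qubits suffice to make cloning essentially no better than guessing.
\end{itemize}
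The upper bound holds for the evenly divided Haar encoding, so the conjecture of \cite{MST} holds for qubit systems up to a factor $1+o(1)$ in the advantage as $k\to\infty$. The lower bound comes from an attack that keeps no quantum information. The Haar encoding is not efficient, so we also treat two efficient variants of coset states. One attains the above asymptotics at $k=n$. The other is the Clifford encoding of \cite{BBC2}, for which we remove the factor of two.

The proof does not compare pairs of bases. We split the players' state into two vectors, one on which Bob knows little about Alice's outcome and one on which Charlie knows little. Bounding the two parts separately would lose a factor of two. We therefore choose the splitting so that the costs of the two parts and of their interference add up to exactly one. A dimension-free exponential moment bound then controls all of these terms with the correct constant.

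Section \ref{sec:prelim} sets up notation and proves three lemmas. Section \ref{sec:def} defines the game. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds in \eqref{eq:main}, and Section \ref{sec:coset} treats the efficient encodings.

\section{Preliminaries and Notation}\label{sec:prelim}
We write $d=2^n$, $K=2^k$ and $r=d/K$, where $1\le k\le n$. The players' Hilbert spaces $\mcH_B,\mcH_C$ have arbitrary finite dimensions. Implied constants are absolute. We write $s_+=\max\{s,0\}$ and apply scalar functions to Hermitian matrices by functional calculus.

The function $\delta$ is the inverse of a convex increasing function that vanishes at zero. It is therefore concave and increasing, and
\begin{equation}\label{eq:delta}
\delta(cy)\ge c\,\delta(y)\quad(0\le c\le1),\qquad \max\{y,\sqrt{2y}\}\le\delta(y)\le y+\sqrt{2y}.
\end{equation}
The bounds on the right follow from $s-\ln(1+s)\le\min\{s,s^2/2\}$ and $\ln(1+s+s^2/2)\le s$ for $s\ge0$.

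A \emph{tuple} is a finite sequence $\psi=(\psi_i)$ of matrices of the same size. We identify a vector of $\C^d\otimes\mcH_B\otimes\mcH_C$ with a $d$-tuple of matrices from $\mcH_C$ to $\mcH_B$, and put
\[
\langle\psi,\xi\rangle=\sum_i\Tr[\psi_i^\dagger\xi_i],\qquad \|\psi\|^2=\langle\psi,\psi\rangle,\qquad \row(\psi)=\sum_i\psi_i\psi_i^\dagger,\qquad \col(\psi)=\sum_i\psi_i^\dagger\psi_i.
\]
Thus $\col(\psi)\le\Id$ says that the $\psi_i$ stacked vertically form a contraction, and $\row(\psi)\le\Id$ says the same when they are placed side by side. Products such as $X\psi Y$ are taken blockwise. An $r\times d$ matrix $V$ acts on the index by $V[\psi]_j=\sum_iV_{ji}\psi_i$. A contraction acting on the index does not increase $\row$, $\col$ or the norm.

Fix $\mu,\nu>0$ with $\mu+\nu=1$. A \emph{test pair} $(\psi,\sigma)$ consists of a matrix $\sigma\ge0$ and a $d$-tuple $\psi=\sqrt\sigma\,u$ with $\col(u)\le\Id$, $\|\psi\|\le1$ and $\Tr\sigma\le1$. To a test pair we attach
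\[
\rho=\row(\psi),\qquad \Lambda_{\row}=\mu\rho+\nu\sigma,\qquad \Lambda_{\col}=\mu\sigma+\nu\rho.
\]
For $*\in\{\row,\col\}$, let $D_*(\xi,\Lambda)$ be the squared distance from a tuple $\xi$ to the compact convex set $\{\sqrt\Lambda\,y:*(y)\le\Id\}$. We call a random $r\times d$ matrix $V$ \emph{$(\tau,\eta)$-flat at $\mu$} if
\[
\E\,D_*\bigl(V[\psi],\tau\Lambda_*\bigr)\le\eta
\]
for both choices of $*$ and all test pairs of all sizes. In that case $cV$ is $(c^2\tau,c^2\eta)$-flat at $\mu$ for every $c>0$.

Flatness can be proved by spectral truncation. Fix a test pair and $*$, write $\Lambda=\Lambda_*$, and put $Y=\Lambda^{-1/2}\psi$. Inverses are taken on supports, so $\psi=\sqrt\Lambda\,Y$. Given an $r\times d$ matrix $g$, let $G$ be the matrix formed from the $r$ blocks of $g[Y]$, stacked vertically if $*=\col$ and placed side by side if $*=\row$. Put
\[
S=G^\dagger G,\qquad h_0=(\sqrt\Lambda\,G)^\dagger,\qquad \phi_\tau(s)=\bigl(1-\sqrt{\tau/s}\bigr)_+,
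\]
where $\sqrt\Lambda$ multiplies every block and $\phi_\tau(0)=0$. The matrix $G-G\phi_\tau(S)$ has operator norm at most $\sqrt\tau$. Hence
\begin{equation}\label{eq:trunc}
D_*\bigl(g[\psi],\tau\Lambda\bigr)\le\Tr\bigl[h_0^\dagger\,\phi_\tau(S)^2\,h_0\bigr].
\end{equation}

We now prove three lemmas. The first can be viewed as Moreau's decomposition \cite{Moreau} for the norms given by the two conditional min-entropies \cite{KRS}. Related row and column factorizations occur in work on noncommutative Khintchine inequalities \cite{LPP,Cadilhac}. What we need from it is the exact identity \eqref{eq:budget}.

\begin{lemma}\label{lem:split}
Every tuple $\Psi$ with $\|\Psi\|=1$ can be written as $\Psi=\psi+\psi'$, where $\psi=\sqrt\sigma\,u$, $\psi'=u'\sqrt{\sigma'}$, $\sigma,\sigma'\ge0$, $\col(u)\le\Id$, $\row(u')\le\Id$, and
\begin{equation}\label{eq:budget}
\|\psi\|^2+\|\psi'\|^2+\Tr\sigma+\Tr\sigma'=1.
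\end{equation}
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and minimize
\[
\|\Psi-\alpha u\|^2+\Tr[\alpha^\dagger\alpha]-\epsilon\ln\det(\alpha^\dagger\alpha)
\]
over invertible matrices $\alpha$ on $\mcH_B$ and tuples $u$ with $\col(u)\le\Id$. The sublevel sets are compact, so a minimizer exists. By moving the unitary polar factor of $\alpha$ into $u$, we may assume that $\alpha=\sqrt\sigma>0$. Put $\psi=\alpha u$, $\psi'=\Psi-\psi$ and $\sigma'=\col(\alpha\psi')^{1/2}$.

The constraint on $u$ is convex. By first-order optimality, $u$ maximizes $\re\langle\alpha\psi',y\rangle$ over all $y$ with $\col(y)\le\Id$. This maximum is the trace norm of the stacked matrix $\alpha\psi'$, so
\[
\re\langle\psi',\psi\rangle=\Tr\sigma'.
\]
Take a polar decomposition $\alpha\psi'=y\sigma'$ with $\col(y)\le\Id$. The tuples $y\sqrt{\sigma'}$ and $u\sqrt{\sigma'}$ have squared norms at most $\Tr\sigma'$, and the real part of their inner product equals $\Tr\sigma'$. They are therefore equal, which gives $\alpha\psi'=u\sigma'$.

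Next replace $\alpha$ by $\alpha(\Id+sX)$ and differentiate at $s=0$. For every matrix $X$ we get
\[
\re\langle\alpha\psi',Xu\rangle=\re\Tr[(\sigma-\epsilon\,\Id)X].
\]
Since $\alpha\psi'=u\sigma'$, this means that $\sum_iu_i\sigma'u_i^\dagger=\sigma-\epsilon\,\Id$. Thus $u'=\alpha^{-1}u\sqrt{\sigma'}$ satisfies $\row(u')\le\Id$ and $\psi'=u'\sqrt{\sigma'}$. The choice $X=\Id$ gives $\re\langle\psi',\psi\rangle=\Tr\sigma-\epsilon\dim\mcH_B$. Expanding $\|\psi+\psi'\|^2=1$ now shows that the left side of \eqref{eq:budget} equals $1+\epsilon\dim\mcH_B$. All of $\sigma,\sigma',u,u'$ stay bounded as $\epsilon\to0$, and any limit point has the required properties.
\end{proof}

The second lemma is an exponential moment bound with operator coefficients, of the kind studied by Haagerup and Thorbj\o rnsen \cite{HT}. Its proof uses exponential weights, in the spirit of Davies' method for heat kernels \cite{Davies}.

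\begin{lemma}\label{lem:moment}
Suppose that the entries of $g$ are independent and that one of the following holds:
\begin{itemize}
\item[(G)] they are complex Gaussian with density $\pi^{-1}e^{-|g_{ji}|^2}$;
\item[(P)] $r=1$ and they are uniform on the unit circle;
\item[(S)] $r=1$ and they are uniform on $\{\pm2^{-1/2}\}$.
\end{itemize}
Then for every test pair, both choices of $*$, and $0\le\lambda<2\min\{\mu,\nu\}$,
\begin{equation}\label{eq:moment}
\E\Tr\bigl[h_0^\dagger e^{\lambda S}h_0\bigr]\le r\left(\frac{2\mu+\lambda}{2\mu-\lambda}\right)^{r}\frac{2\nu+\lambda}{2\nu-\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, norms and inner products of vector-valued polynomials in $g,\bar g$ are those of $L^2$.

\emph{Step 1: raising and lowering operators.} We use finite-dimensional spaces $\mcP_{l,m}$ of polynomials, and operators $\alpha_{ji}:\mcP_{l,m}\to\mcP_{l-1,m}$ and $\beta_{ji}:\mcP_{l,m}\to\mcP_{l,m-1}$, such that multiplication by $g_{ji}$ equals $\alpha_{ji}^\dagger+\beta_{ji}$.
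\begin{itemize}
\item[(G)] $\mcP_{l,m}$ is spanned by the complex Hermite polynomials of bidegree $(l,m)$, with $\alpha_{ji}=\partial/\partial g_{ji}$ and $\beta_{ji}=\partial/\partial\bar g_{ji}$.
\item[(P)] $\mcP_{l,m}$ is spanned by the monomials $\prod_ig_{1i}^{e_i}$ whose positive exponents sum to $l$ and whose negative exponents sum to $-m$. The operator $\alpha_{1i}$ lowers $e_i$ by one if $e_i>0$, and $\beta_{1i}$ raises $e_i$ by one if $e_i<0$. Otherwise they give zero.
\item[(S)] $\mcP_{l,m}$ is spanned by the products of $l+m$ distinct signs $\sqrt2g_{1i}$. The operator $\sqrt2\alpha_{1i}=\sqrt2\beta_{1i}$ deletes the $i$th sign if it is present and gives zero otherwise.
\end{itemize}
Let $c$ denote either family and put $N_c=\sum_{j,i}c_{ji}^\dagger c_{ji}$. Then $[c_{ji},c_{ji'}^\dagger]=0$ for $i\ne i'$, and $[c_{ji},c_{ji}^\dagger]\le\gamma$ for a constant $\gamma$. In cases (G) and (P) we have $\gamma=1$, and $N_\alpha\le l$, $N_\beta\le m$ on $\mcP_{l,m}$. In case (S) we have $\gamma=\frac12$ and $N_\alpha=N_\beta=(l+m)/2$ there.

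If $\col(y)\le\Id$, then every vector-valued polynomial $h$ of the appropriate size satisfies
\begin{align}
\sum_j\Bigl\|\sum_iy_i^\dagger c_{ji}h\Bigr\|^2&\le\langle h,N_ch\rangle,\label{eq:down}\\
\sum_j\Bigl\|\sum_iy_ic_{ji}^\dagger h\Bigr\|^2&\le\langle h,(N_c+\gamma r)h\rangle.\label{eq:up}
\end{align}
The first holds because $[\,y_1^\dagger\ \cdots\ y_d^\dagger\,]$ is a contraction. For the second, the commutation relations and Cauchy--Schwarz bound the $j$th summand by
\[
\gamma\sum_i\|y_ih\|^2+\sum_{i,i'}\langle y_ic_{ji'}h,\,y_{i'}c_{ji}h\rangle\le\gamma\|h\|^2+\sum_{i,i'}\|y_ic_{ji'}h\|^2\le\gamma\|h\|^2+\sum_{i'}\|c_{ji'}h\|^2.
\]

\emph{Step 2: splitting $G$.} Let $\mcK_m$ be the space of polynomials with values in the domain of $G$ and entries in $\mcP_{m,m+1}$. These spaces are mutually orthogonal, as are the spaces $\mcP_{m,m}$. We claim that multiplication by $G$ can be written as
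\begin{equation}\label{eq:G}
G=G_1+G_2,\qquad G_1=\mu^{-1/2}PT_1,\qquad G_2=\nu^{-1/2}QT_2,
\end{equation}
with the following properties. The matrices $P,Q$ are constant, act blockwise, and satisfy $PP^\dagger+QQ^\dagger\le\Id$. On $\mcK_m$, one of $T_1,T_2$ produces entries in $\mcP_{m,m}$ and the other produces entries in $\mcP_{m+1,m+1}$. Finally,
\begin{equation}\label{eq:T}
\|T_1h\|^2\le(r+m)\|h\|^2,\qquad\|T_2h\|^2\le(1+m)\|h\|^2\qquad(h\in\mcK_m).
\end{equation}

Besides $\psi=\sqrt\sigma\,u$, we have $\psi=\sqrt\rho\,v$ with $v=\rho^{-1/2}\psi$ and $\row(v)\le\Id$. We use the first factorization for the raising part of $G$ and the second for the lowering part. If $*=\col$, take
\[
P=\Lambda^{-1/2}\sqrt{\mu\sigma},\quad Q=\Lambda^{-1/2}\sqrt{\nu\rho},\quad (T_1h)_j=\sum_iu_i\alpha_{ji}^\dagger h,\quad (T_2h)_j=\sum_iv_i\beta_{ji}h.
\]
Then \eqref{eq:T} follows from \eqref{eq:up} and \eqref{eq:down} on $\mcP_{m,m+1}$. If $*=\row$, then $h=(h_j)_{j=1}^r$, and we take
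\[
P=\Lambda^{-1/2}\sqrt{\mu\rho},\quad Q=\Lambda^{-1/2}\sqrt{\nu\sigma},\quad T_1h=\sum_{j,i}v_i\beta_{ji}h_j,\quad T_2h=\sum_{j,i}u_i\alpha_{ji}^\dagger h_j.
\]
Now \eqref{eq:T} follows by applying \eqref{eq:up} to $T_1^\dagger$ on $\mcP_{m,m}$ and \eqref{eq:down} to $T_2^\dagger$ on $\mcP_{m+1,m+1}$.

\emph{Step 3: a weighted estimate.} Let $N$ act as the number $m$ on $\mcK_m$. Let $a,b\ge0$, $\kappa=a+b$, and let $h$ lie in a finite sum of the spaces $\mcK_m$. The levels reached by $G_1$ and $G_2$ differ by one, so
\begin{align}
\re\langle h,e^{\kappa N}Se^{-\kappa N}h\rangle
&=\|G_1h\|^2+\|G_2h\|^2+2\cosh\kappa\,\re\langle G_1h,G_2h\rangle\notag\\
&=\|\cosh a\,G_1h+\cosh b\,G_2h\|^2-\|\sinh a\,G_1h-\sinh b\,G_2h\|^2\notag\\
&\le\frac{\cosh^2a}{\mu}\langle h,(r+N)h\rangle+\frac{\cosh^2b}{\nu}\langle h,(1+N)h\rangle.\label{eq:weighted}
\end{align}
The last line uses \eqref{eq:G}, \eqref{eq:T} and the fact that $[\,P\ \ Q\,]$ is a contraction.

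\emph{Step 4: integration.} Let $f$ be a column of $h_0$. It is linear in $\bar g$, so $f\in\mcK_0$. Let $S_M\ge0$ be the compression of multiplication by $S$ to $\mcK_0\oplus\dots\oplus\mcK_M$. For $0\le s\le\lambda/2$, define
\[
\tanh a(s)=\frac{\lambda/2-s}{\mu},\qquad \tanh b(s)=\frac{\lambda/2-s}{\nu},\qquad h(s)=e^{(a(s)+b(s))N}e^{sS_M}f.
\]
Then $a'=-\cosh^2a/\mu$ and $b'=-\cosh^2b/\nu$. By \eqref{eq:weighted}, the terms containing $N$ cancel in the derivative:
\[
\tfrac12\tfrac{d}{ds}\|h\|^2\le(a'+b')\langle h,Nh\rangle-a'\langle h,(r+N)h\rangle-b'\langle h,(1+N)h\rangle=-(ra'+b')\|h\|^2.
\]
Since $h(0)=f$ and $h(\lambda/2)=e^{\lambda S_M/2}f$, we obtain
\[
\langle f,e^{\lambda S_M}f\rangle\le e^{2ra(0)+2b(0)}\|f\|^2=\left(\frac{2\mu+\lambda}{2\mu-\lambda}\right)^{r}\frac{2\nu+\lambda}{2\nu-\lambda}\,\|f\|^2.
\]
Multiplication by $S$ sends $\mcK_m$ into $\mcK_{m-1}\oplus\mcK_m\oplus\mcK_{m+1}$, so $S_M^jf=S^jf$ for $j\le M$. The left side is therefore at least $\sum_{j\le M}\lambda^j\langle f,S^jf\rangle/j!$. Let $M\to\infty$, use monotone convergence, and sum over the columns $f$. Their squared norms add up to $\E\|g[\psi]\|^2\le r$, which proves \eqref{eq:moment}.
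\end{proof}

The third lemma is a version of the polar decomposition comparison of Marcus and Pisier \cite{MP}, arranged so that no constant is lost.

\begin{lemma}\label{lem:haar}
Let $V$ consist of $r$ rows of a Haar-random $d\times d$ unitary. If the matrix $g$ of type (G) is $(\tau,\eta)$-flat at $\mu$, then so is $\sqrt d\,V$.
\end{lemma}

\begin{proof}
Write $g=HV$ with $H=(gg^\dagger)^{1/2}$. By right unitary invariance, this $V$ has the stated distribution and is independent of $H$. Also $\E H^2=d\,\Id$. Fix $V$, a test pair and $*$. Taking nearest points, which depend continuously on $H$, write
\[
g[\psi]=\sqrt{\tau\Lambda_*}\,y_H+\xi_H,\qquad *(y_H)\le\Id,\qquad \|\xi_H\|^2=D_*(g[\psi],\tau\Lambda_*),
\]
with the blocks of $y_H$ taking values in the support of $\Lambda_*$. The map $(y_H)\mapsto d^{-1/2}\,\E_H H[y_H]$ acts on the index as the adjoint of the isometry $w\mapsto d^{-1/2}Hw$ from $\C^r$ into $L^2(\C^r)$. It therefore sends $(y_H)$ to a tuple $y$ with $*(y)\le\Id$, and it sends $(\xi_H)$ to a tuple of squared norm at most $\E_H\|\xi_H\|^2$. It sends $g[\psi]$ to $\sqrt d\,V[\psi]$. Thus $D_*(\sqrt d\,V[\psi],\tau\Lambda_*)\le\E_H\|\xi_H\|^2$, and we average over $V$.
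\end{proof}

\section{Game Definition}\label{sec:def}
An \emph{$(n,k)$ encoding} consists of a random key $\theta$ and $n$-qubit states $\{\varrho_z^\theta\}_{z\in\F_2^k}$ that have mutually orthogonal supports for each $\theta$. Orthogonality is perfect correctness: the holder of the state and the key can always recover $z$.

\medskip
\noindent\textbf{Protocol 1: $(n,k)$ Cloning Game}

\noindent\textbf{Parameters:} an $(n,k)$ encoding; a channel $\Phi$ from $n$ qubits to $\mcH_B\otimes\mcH_C$; and POVMs $\{B_z^\theta\}_z$ on $\mcH_B$ and $\{C_z^\theta\}_z$ on $\mcH_C$ for each $\theta$.

\noindent\textbf{Game Procedure:}
\begin{itemize}
\item Alice draws $\theta$ and an independent uniform $z\in\F_2^k$.
\item Bob and Charlie receive the two parts of $\Phi(\varrho_z^\theta)$.
\item Alice reveals $\theta$, and the players apply their POVMs without communicating.
\end{itemize}
\noindent\textbf{Win Condition:} both outcomes equal $z$.
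\medskip

A strategy wins with probability
\[
p_{win}=\E_\theta\,\frac1K\sum_z\Tr\bigl[(B_z^\theta\otimes C_z^\theta)\Phi(\varrho_z^\theta)\bigr],
\]
and $p^*_{k,n}$ is the infimum over encodings of the supremum of $p_{win}$ over strategies. A fixed common guess achieves $2^{-k}$, and we call $p_{win}-2^{-k}$ the \emph{advantage}.

In a \emph{basis encoding}, the key is a random unitary $U$, and
\[
V_z=(\bra z\otimes\Id_r)U^\dagger,\qquad A_z=V_z^\dagger V_z,\qquad \varrho_z=A_z/r.
\]
The \emph{Haar encoding} is the one in which $U$ is Haar distributed. As in \cite{BL,CV,SS}, we pass to the extended non-local game. If $J$ is the normalized Choi state of $\Phi$, then $p_{win}=\E\sum_z\Tr[(A_z\otimes B_z^T\otimes C_z^T)J^T]$. We purify the state, dilate the measurements, and absorb transposes into their names. This gives
\begin{equation}\label{eq:extended}
p_{win}=\E\sum_z\bigl\|B_z\,V_z[\Psi]\,C_z\bigr\|^2,
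\end{equation}
where $\Psi$ is a fixed $d$-tuple of norm one and $\{B_z\},\{C_z\}$ are projective measurements depending on $U$. Our upper bounds are proved for \eqref{eq:extended} with arbitrary $\Psi$. They therefore also cover the monogamy game in which the players prepare the tripartite state and Alice measures $\{A_z\}$.

\section{An Upper Bound on the Winning Probability}\label{sec:upper}
We first show that flatness, which involves only one of Alice's outcomes at a time, bounds the joint success probability.

\begin{lemma}\label{lem:flat}
If every $V_z$ of a basis encoding is $(\tau,\eta)$-flat at the same $\mu$, then every strategy satisfies
\[
\sqrt{p_{win}}\le\sqrt\tau+\sqrt{8K\eta}.
\]
\end{lemma}

\begin{proof}
Split $\Psi=\psi+\psi'$ by Lemma \ref{lem:split}, and put $\rho=\row(\psi)$, $\rho'=\col(\psi')$. Then $(\psi,\sigma)$ is a test pair, and so is the blockwise transpose of $(\psi',\sigma')$. Flatness gives four approximations:
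\begin{align*}
V_z[\psi]&\approx\sqrt{\Lambda_1}\,y_{1,z}, & \row(y_{1,z})&\le\Id, & \Lambda_1&=\tau(\mu\rho+\nu\sigma),\\
V_z[\psi]&\approx\sqrt{\Lambda_2}\,y_{2,z}, & \col(y_{2,z})&\le\Id, & \Lambda_2&=\tau(\mu\sigma+\nu\rho),\\
V_z[\psi']&\approx y_{3,z}\sqrt{\Lambda_3}, & \col(y_{3,z})&\le\Id, & \Lambda_3&=\tau(\mu\rho'+\nu\sigma'),\\
V_z[\psi']&\approx y_{4,z}\sqrt{\Lambda_4}, & \row(y_{4,z})&\le\Id, & \Lambda_4&=\tau(\mu\sigma'+\nu\rho').
\end{align*}
Each has expected squared error at most $\eta$. Put $a_l=\sqrt{\Tr\Lambda_l}$ and $\varepsilon=\sqrt{K\eta}$. By \eqref{eq:budget},
\begin{equation}\label{eq:as}
a_1^2+a_2^2+a_3^2+a_4^2=\tau.
\end{equation}

Consider random families of tuples indexed by $z$, with inner product $\E\sum_z\langle\cdot,\cdot\rangle$. Let $X=(B_zV_z[\psi]C_z)_z$ and $X'=(B_zV_z[\psi']C_z)_z$, so that $p_{win}=\|X+X'\|^2$. Form $X_1,\dots,X_4$ in the same way from the four approximations. Then $X_1,X_2$ are within $\varepsilon$ of $X$, and $X_3,X_4$ are within $\varepsilon$ of $X'$.

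Dropping $C_z$ gives $\|X_1\|^2\le\E\sum_z\Tr[B_z\Lambda_1]=a_1^2$. Dropping $B_z$ gives $\|X_3\|\le a_3$ in the same way. Hence
\[
\|X\|\le a_1+\varepsilon,\qquad\|X'\|\le a_3+\varepsilon,\qquad\|X_2\|\le a_1+2\varepsilon.
\]
For the interference term, cyclicity of the trace and Cauchy--Schwarz give
\begin{align*}
|\langle X_4,X_2\rangle|&=\Bigl|\E\sum_z\bigl\langle\sqrt{\Lambda_2}\,B_z\,y_{4,z},\;y_{2,z}\,C_z\sqrt{\Lambda_4}\bigr\rangle\Bigr|\\
&\le\Bigl(\E\sum_z\Tr[B_z\Lambda_2]\Bigr)^{1/2}\Bigl(\E\sum_z\Tr[C_z\Lambda_4]\Bigr)^{1/2}=a_2a_4.
\end{align*}
Since $\langle X',X\rangle=\langle X_4,X_2\rangle+\langle X',X-X_2\rangle+\langle X'-X_4,X_2\rangle$, it follows that
\[
p_{win}\le(a_1+\varepsilon)^2+(a_3+\varepsilon)^2+2a_2a_4+2\varepsilon(a_1+a_3+3\varepsilon).
\]
By \eqref{eq:as}, this is at most $\tau+4\varepsilon\sqrt{2\tau}+8\varepsilon^2=(\sqrt\tau+\sqrt8\,\varepsilon)^2$.
\end{proof}

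\begin{theorem}\label{thm:upper}
For all $1\le k\le n$, every strategy against the Haar encoding satisfies
\[
p_{win}\le2^{-k}\Bigl(1+\bigl(1+\tfrac4k\bigr)\,\delta\bigl(2^{k-n}\ln(12k2^k)\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Put $L=\ln(12kK)>2$ and $\delta_0=\delta(L/r)$, and choose
\[
\tau=r(1+\delta_0),\qquad\lambda_0=\frac{\delta_0}{1+\delta_0},\qquad\nu=\frac{\lambda_0}2,\qquad\mu=1-\nu,\qquad\lambda=\Bigl(1-\frac1L\Bigr)\lambda_0.
\]
Then $\lambda<2\nu<2\mu$. For all $s\ge0$ we have
\[
\phi_\tau(s)\le\frac{(s-\tau)_+}{2\tau}\le\frac{e^{\lambda(s-\tau)/2}}{e\lambda\tau}.
\]
By \eqref{eq:trunc} and Lemma \ref{lem:moment}, the Gaussian matrix is $(\tau,\eta)$-flat at $\mu$ with
\[
\eta=\frac{r}{(e\lambda\tau)^2}\cdot\frac{\lambda_0+\lambda}{\lambda_0-\lambda}\cdot e^{-F(\lambda)},\qquad F(s)=s\tau-r\ln\frac{2\mu+s}{2\mu-s}.
\]
The function $F$ is concave on $[0,2\mu)$, with $F(0)=0$ and $F(\lambda_0)=r(\delta_0-\ln(1+\delta_0))=L$. Hence $F(\lambda)\ge L-1$. The middle factor is at most $2L$. By \eqref{eq:delta}, $(\lambda\tau)^2\ge r^2\delta_0^2/4\ge rL/2$. Altogether, $\eta\le(4/e)e^{-L}\le\frac32e^{-L}$, so $8K\eta\le1/k$.

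By Lemma \ref{lem:haar}, each $V_z$ is $(\tau/d,\eta/d)$-flat at $\mu$. Lemma \ref{lem:flat} gives $\sqrt{d\,p_{win}}\le\sqrt\tau+k^{-1/2}$, that is,
\[
Kp_{win}\le1+\delta_0+2\sqrt{\frac{1+\delta_0}{kr}}+\frac1{kr}.
\]
By \eqref{eq:delta}, $1/r\le\delta_0/L$ and $1/r\le\delta_0^2/(2L)$. Thus $(1+\delta_0)/r\le3\delta_0^2/(2L)$. Since $L\ge\max\{1,k\ln2\}$, the last two terms are at most $3\delta_0/k$ and $\delta_0/k$.
\end{proof}

\section{Unentangled Strategies}\label{sec:lower}
Consider the attack in which $\Phi$ measures in a fixed orthonormal basis and sends the outcome to both players, who then output the same most likely message. Its Choi state is separable, so it is an unentangled strategy in the sense of \cite{SS}. This is the attack used in \cite[Theorem 5.1]{MST}. We evaluate it precisely enough to match Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
There are numbers $c_k\ge1/(2ek)$ with $c_k\ge1-O(\log(2k)/k)$ such that every $(n,k)$ encoding admits an attack of this form with
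\[
p_{win}\ge2^{-k}\Bigl(1+c_k\,\delta\bigl(2^{k-n}k\ln2\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Put $y=(\ln K)/r$. It suffices to prove the bound for each fixed key on average over a Haar-random measurement basis. Let $g\in\C^d$ be a standard complex Gaussian vector. Its direction is uniform and independent of its squared length, which has mean $d$. The average success probability is therefore
\[
\frac1K\,\E\max_zX_z,\qquad X_z=\bra g\varrho_z\ket g.
\]
The $X_z$ have mean one, and they are independent because the supports are orthogonal. If $\varrho_z$ has rank at most $s$, then $X_z$ is a convex combination of $s$ independent exponential variables of mean one, some possibly with weight zero. Given their sum $\Gamma_z$, the conditional mean of $X_z$ is $\Gamma_z/s$. By Jensen's inequality, replacing $X_z$ by $\Gamma_z/s$ does not increase the expected maximum.

Some $\varrho_z$ has rank at most $r$. We take $s=r$ for it and replace all the other variables by their means. Using $r!\le e\,r^{r+1/2}e^{-r}$, we get
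\[
\E\max_zX_z-1\ge\E(\Gamma_z/r-1)_+=\frac{r^re^{-r}}{r!}\ge\frac1{e\sqrt r}.
\]
By \eqref{eq:delta}, $\delta(y)\le2k/\sqrt r$. Thus the constant $1/(2ek)$ is valid for every $k$.

Now let $k$ be large, and put $s=\lfloor(1+1/k)r\rfloor$ and $L=\ln K-4\ln k>0$. The ranks sum to at most $d$, so at least $K/(k+1)$ of the states have rank at most $s$. We keep only these and put $\Delta_z=\Gamma_z/s-1$. By the same factorial bound, the density of $\Delta_z$ at $v>0$ is at least
\[
\frac{\sqrt s}{e(1+v)}\,e^{-s(v-\ln(1+v))}.
\]
Substitute $\ell=s(v-\ln(1+v))$. Since $\sqrt s\,\delta(\ell/s)\le\ell+\sqrt{2\ell}\le3(L+1)$ for $\ell\le L+1$, we find
\[
\Pr[\Delta_z\ge\delta(L/s)]\ge\int_L^{L+1}\frac{e^{-\ell}}{e\sqrt s\,\delta(\ell/s)}\,d\ell\ge\frac{e^{-L}}{13(L+1)}.
\]
The probability $q$ that no $\Delta_z$ reaches $\delta(L/s)$ is therefore at most $\exp(-k^4/(13(k+1)^2))\le e^{-k^2/52}$. On that event, bound the maximum below by one fixed $\Delta_z$, and use $\E\Delta_z^2=1/s$ and Cauchy--Schwarz. This gives
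\[
\E\max_z\Delta_z\ge(1-q)\,\delta(L/s)-\sqrt{q/s}\ge\left(\frac{(1-q)L}{(1+1/k)\ln K}-\sqrt q\right)\delta(y).
\]
The second inequality uses \eqref{eq:delta} and $s^{-1/2}\le\sqrt{2y}$. The bracket is at least $1-O(\log(k)/k)$, uniformly in $n$ and in the encoding.
\end{proof}

\begin{corollary}\label{cor:main}
Equation \eqref{eq:main} holds for all $1\le k\le n$, with $c_{k,n}$ between two positive absolute constants. In particular,
\[
p^*_{k,n}=2^{-k}+\Theta\bigl(\sqrt{k2^{-n-k}}+k2^{-n}\bigr).
\]
For the Haar encoding, the best advantage exceeds the best unentangled advantage by a factor of at most $1+O(\log(2k)/k)$.
\end{corollary}

\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:lower} and the first inequality of \eqref{eq:delta} give
\[
c_k\le c_{k,n}\le\Bigl(1+\frac4k\Bigr)\Bigl(1+\frac{\ln(12k)}{k\ln2}\Bigr),
\]
and the two bounds on $c_k$ imply $\inf_kc_k>0$. The same two estimates enclose both advantages for the Haar encoding. The order of magnitude follows from $\delta(y)=\Theta(y+\sqrt y)$.
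\end{proof}

The three cases listed in the Introduction follow because $\delta(y)\sim\sqrt{2y}$ as $y\to0$ and $\delta(y)=y+O(\log y)$ as $y\to\infty$.

\section{Efficient Coset Encodings}\label{sec:coset}
Let $W\subseteq\F_2^n$ be a subspace of dimension $k$, and let $x$ and $z$ range over coset representatives of $W$ and $W^\perp$. For $f:W\to\mathbb Z_q$, define the \emph{twisted coset state}
\[
\ket{W^f_{x,z}}=\frac1{\sqrt{2^k}}\sum_{w\in W}e^{2\pi\mathrm i f(w)/q}(-1)^{z\cdot w}\ket{x+w}.
\]
The case $f=0$ gives the coset states of \cite{SS}. In the twisted coset game, the key is $(W,f)$, the label $x$ is uniform, and the message is the $k$-bit label $z$. For $k=n$, $q=2$ and uniformly random $f$, this is the single-copy binary phase game of \cite{PRV}, with the key given in the clear.

Let $t$ be the least positive integer with $e^t\ge88\,t^3\,2^k$, so that $t=k\ln2+O(\log2k)$.

\begin{theorem}\label{thm:twist}
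Let $W$ have any distribution. Suppose that, given $W$, the values of $f$ are uniform and $2t$-wise independent. Then every strategy in the twisted coset game satisfies $p_{win}\le(t+3)2^{-k}$ if $q>t$, and $p_{win}\le2(t+3)2^{-k}$ if $q=2$.
\end{theorem}

\begin{proof}
Condition on $W$ and $x$. What remains is a basis encoding with $d=K$ and $r=1$, in which the entries of $\sqrt K\,V_z$ are $2t$-wise independent uniform $q$th roots of unity. Put $g=\sqrt K\,V_z$ if $q>t$, and $g=\sqrt{K/2}\,V_z$ if $q=2$. Take $\mu=\nu=\frac12$ and $\lambda=1-1/t$. For $s\ge0$,
\[
\phi_t(s)^2\le(s/t)^{t-1}\le e^{1-t}e^{\lambda s}.
\]
The quantity $\Tr[h_0^\dagger S^{t-1}h_0]$ has degree $t$ in $g$ and degree $t$ in $\bar g$. Each of its monomials involves at most $2t$ entries, with net exponents at most $t$ in absolute value. Its expectation is thus the same as for type (P) if $q>t$, and the same as for type (S) if $q=2$. By \eqref{eq:trunc} and Lemma \ref{lem:moment}, $g$ is $(t,\eta)$-flat at $\frac12$ with
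\[
\eta=e^{1-t}\Bigl(\frac{1+\lambda}{1-\lambda}\Bigr)^2\le11\,t^2e^{-t}.
\]
Our choice of $t$ gives $8K\eta\le1/t$. For $q>t$, Lemma \ref{lem:flat} yields $Kp_{win}\le(\sqrt t+1/\sqrt t)^2\le t+3$. For $q=2$, the scaling of $g$ doubles this bound.
\end{proof}

When $q$ is a power of two of size $O(k)$, a random polynomial of degree less than $2t$ over a binary field supplies $f$ with $O(k^2)$ key bits. Encoding and decoding then have polynomial-size circuits. For $k=n$ and $q>t$, Theorem \ref{thm:twist} matches the asymptotic optimum $(n\ln2+O(\log n))2^{-n}$. For $k=\lfloor nR\rfloor$ with $0<R\le1$, the winning rate of the twisted game, defined as in \cite{SS} by $\limsup_n(\sup p_{win})^{1/n}$, equals the trivial rate $2^{-R}$.

Coset states are joint eigenvectors of $X$-type and $Z$-type Pauli operators. A second way to strengthen them is to allow arbitrary commuting Pauli operators. If $U$ is a uniformly random Clifford unitary, the basis encoding stores $z$ as the syndrome of a random stabilizer code with $k$ generators. This is the encoding of \cite{BBC2}. We use only that the Clifford group is a unitary $2$-design \cite{DCEL}.

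\begin{theorem}\label{thm:design}
If $U$ is drawn from a unitary $2$-design, then for all $1\le k\le n$ every strategy against the basis encoding satisfies $p_{win}\le2^{-k}+12\cdot2^{-n/3}$.
\end{theorem}

\begin{proof}
First suppose that $\nu:=Kd^{-1/3}\le\frac12$, and put $\mu=1-\nu$, $\tau=1/(K\mu)$. Fix $z$ and write $V=V_z$, $\tilde A=A_z-\Id/K$. The operator $\E[\tilde A\otimes\tilde A]$ is traceless and, by the design property, a combination of $\Id$ and the swap. Taking its trace against the swap gives
\[
\E[\tilde A\otimes\tilde A]=c\,(d\,\mathrm{SWAP}-\Id),\qquad c=\frac{1-1/K}{K(d^2-1)}\le\frac1{Kd^2}.
\]
Fix a test pair and $*$, and let $Y=\Lambda_*^{-1/2}\psi$. Then $*(Y)\le\Id/\mu$, and the other one of $\row(Y),\col(Y)$ is at most $\Id/\nu$. Put $Z=*(V[Y])-*(Y)/K$. If $*=\col$, then $Z=\sum_{i,l}\tilde A_{il}Y_i^\dagger Y_l$, so
\[
\E Z^2\le cd\sum_iY_i^\dagger\row(Y)Y_i\le\frac{\Id}{Kd\mu\nu}.
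\]
The same bound holds for $*=\row$, with $Y_i$ and $Y_i^\dagger$ exchanged. Let $T=(\Id+Z_+/\tau)^{-1/2}$. Since $*(V[Y])\le\tau\,\Id+Z_+$, we have
\[
T\,{*}(V[Y])\,T\le\tau\,\Id,\qquad \E(\Id-T)^2\le\frac{\E Z^2}{4\tau^2}\le\frac{K\mu}{4d\nu}\,\Id.
\]
If $*=\col$, approximate $V[\psi]$ by $\sqrt{\Lambda_*}\,V[Y]\,T$. The squared error is at most $\Tr[\col(\psi)(\Id-T)^2]$. If $*=\row$, use $\sqrt{\Lambda_*}\,T\,V[Y]$. The squared error is at most $\mu^{-1}\Tr[\Lambda_*(\Id-T)^2]$. Both $\col(\psi)$ and $\Lambda_*$ have trace at most one, so $V$ is $(\tau,K/(4d\nu))$-flat at $\mu$. Lemma \ref{lem:flat} gives
\[
Kp_{win}\le\bigl(\mu^{-1/2}+\sqrt2\,\nu\bigr)^2\le\bigl(1+(1+\sqrt2)\nu\bigr)^2\le1+8\nu.
\]
Thus $p_{win}\le2^{-k}+8\cdot2^{-n/3}$ whenever $k\le k_0:=\lfloor n/3\rfloor-1$.

The theorem is trivial for $n<6$, so we may assume that $k_0\ge1$. If $k>k_0$, restricting all outcomes in \eqref{eq:extended} to their first $k_0$ bits cannot decrease the winning probability. Hence $p_{win}\le2^{-k_0}+8\cdot2^{-n/3}\le12\cdot2^{-n/3}$.
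\end{proof}

\section{Conclusion}
We determined how well a uniform $k$-bit message can be protected against cloning in one $n$-qubit state with perfect correctness. The optimal advantage is $\Theta(\sqrt{k2^{-n-k}}+k2^{-n})$ for all $k$ and $n$, and its leading constant is given by \eqref{eq:main} as $k\to\infty$. The matching attack produces only a classical string, which can be copied freely. The same formula therefore holds when any number of players, at least two, must all recover the message.

The main tool is Lemma \ref{lem:flat}. It turns an estimate on a single outcome of Alice's measurement into a bound for two entangled players, with no loss in the leading term. This is what allows the analysis to pass the $2^{-n/2}$ limit of pairwise overlaps and to remove the factor of two in the reduction to one-bit messages.

Our theorems concern games in which both players recover the same string, and they do not give the value of the complementary-label game of \cite{SS}. They also leave open the leading constant for fixed $k$, and whether an efficient encoding, such as the random stabilizer code, attains \eqref{eq:main} for every $k$.

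\end{document}
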